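\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Au}{\mathcal{A}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\HS}{\textsf{HS}}
\newcommand{\PHS}{\textsf{PHS}}
\newcommand{\RHS}{\textsf{RHS}}
\newcommand{\LTL}{\textsf{LTL}}
\newcommand{\MSO}{\textsf{MSO}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\rt}{\mathit{right}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Parametric Comparison of Durations\\ in Interval Temporal Logic over Infinite Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bozzelli and Peron's parametric extension \PHS\ of the interval temporal logic \HS\ bounds the length of an interval by an unknown constant. Comparing the lengths of two intervals is much harder: exact comparison of adjacent intervals makes model checking undecidable. We show that comparison up to an unknown factor is decidable. We work in the trace-based semantics under homogeneity. We extend \PHS\ with upward-monotone constraints $|J|\le u|I|$ and $|I|\le u|J|$ between the current interval $I$ and the selected interval $J$, on the ten non-trivial Allen relations for which $I$ and $J$ intersect. It is decidable whether some parameter valuation makes a finite Kripke structure satisfy such a formula. If the formula holds with any bounding function in place of multiplication by $u$, then it holds with a factor that is polynomial in the number of states. For a fixed formula the problem is solvable in polynomial time, and it can be \textsc{P}-complete. The least suitable factor is not computable, and allowing the constraints on the two remaining Allen relations makes the problem undecidable.
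\end{abstract}

\section{Introduction}

\textbf{Interval temporal logic and durations.}
The logic \HS\ of Halpern and Shoham~\cite{HS91} evaluates formulas on intervals and moves between intervals along Allen's relations. In the trace-based semantics, intervals are infixes of the infinite traces of a finite Kripke structure, and a proposition holds on an interval when it holds at all its points. Model checking is then decidable, and the logic is as expressive as \LTL~\cite{BMMPS19}.

Every step in the evaluation of an \HS\ formula involves two intervals, so it is natural to relate their durations. For example, one may require that a job waits for a time at most proportional to its own length, or that recovery takes a time proportional to the preceding outage. Bozzelli and Peron~\cite{BP22b} studied constraints on the difference between the two lengths. They proved that model checking is highly undecidable as soon as the modality for \emph{meets}, or the one for \emph{overlaps}, can test which interval is longer. Their maximal decidable fragment is no more expressive than \HS.

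\medskip\noindent\textbf{Parametric and asymptotic bounds.}
Parametric \LTL~\cite{AETP01} and Prompt \LTL~\cite{KPV09} leave time bounds unspecified and ask whether suitable values exist. Bozzelli and Peron~\cite{BP22} brought this idea to intervals with the logic \PHS. They proved its satisfiability and model checking problems decidable by the alternating color technique of~\cite{KPV09}, which replaces all bounds by the ticks of a single clock. In these logics, a duration is compared with a bound that is the same throughout the trace.

For weighted automata, it is known that an undecidable comparison may become decidable when a constant factor is ignored. This holds for min-plus automata, where any dominating function can be replaced by an affine one~\cite{CD13}, and for max-plus automata, where it cannot~\cite{DPT23}. Those results compare two numbers computed from a whole finite word. A formula that compares durations makes infinitely many comparisons along one trace, under alternating quantifiers and at unboundedly many scales.

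\medskip\noindent\textbf{Our contribution.}
We introduce \emph{ratio-parametric} \HS\ (\RHS). It extends \PHS\ with constraints $|J|\le u|I|$ and $|I|\le u|J|$ between the current interval $I$ and the selected interval $J$. The constraints may be attached to all Allen relations except \emph{before} and its inverse, and may be nested freely. They must occur with the polarity for which increasing $u$ weakens the formula. As in~\cite{BP22}, model checking asks for one parameter valuation that works for all traces. We prove the following.
\begin{itemize}
\item Model checking against \RHS\ is decidable. If a structure with $N$ states satisfies a formula when multiplication by $u$ is replaced by some function, however fast it grows, then a factor $C N^6$ suffices, where $C$ is computable from the formula (Theorem~\ref{thm:main}). In contrast, it follows from~\cite{BP22b} that the least factor cannot be computed (Proposition~\ref{prop:exact}).
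\item For each fixed formula the problem is in \textsc{P}, and for some formula it is \textsc{P}-complete (Theorem~\ref{thm:P}). For a fixed \PHS\ formula, the algorithm of~\cite{BP22} runs in \textsc{NLogspace}.
\item If ratio constraints are also allowed on the inverse of \emph{before}, model checking is undecidable, already with one parameter (Theorem~\ref{thm:undec}).
\end{itemize}
Our algorithm is non-elementary in the formula. We do not settle satisfiability of \RHS.

Since there is no single scale, one needs a hierarchy of clocks with periods $1,\rho,\rho^2,\ldots$ in place of one clock. The hierarchy is a tree. However, comparing intervals on opposite sides of a tick requires matching the levels of two unboundedly long branches, which a tree automaton cannot do. Our main technical result is that the ticks can be placed so that only a bounded number of levels matter at each tick. The bound depends on the formula alone. Its proof iterates a descent on the number of colors, of the kind used for Brown's lemma~\cite{Brown71}. A related idea, bounding the minimal witnesses that cross a point, is used in~\cite{DMPS23} for a fragment of \HS\ without durations. Our final pumping argument is a multi-scale version of those in~\cite{KPV09,BP22}.

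\section{Preliminaries}

We write $\Nat_+$ for $\Nat\setminus\{0\}$ and fix a finite set $\AP$ of propositions. A \emph{trace} is an infinite word $w=w(0)w(1)\cdots$ over $2^{\AP}$. An \emph{interval} is a set $I=[x,y]\subseteq\Nat$ with $x\le y$, and its length is $|I|=y-x+1$. Its \emph{inner points} are those strictly between $x$ and $y$.

\medskip\noindent\textbf{Kripke structures.}
A Kripke structure $\K=(\AP,S,\mathit{Tr},\mathit{Lab},s_0)$ has a finite set $S$ of states, a left-total relation $\mathit{Tr}\subseteq S\times S$, a labelling $\mathit{Lab}:S\to2^{\AP}$, and an initial state $s_0$. The set $\Lang(\K)$ consists of the label sequences of the infinite paths from $s_0$.

\medskip\noindent\textbf{Tree automata.}
We use two standard facts~\cite{Rabin69,Thomas97}. Every sentence of monadic second-order logic (\MSO) over labelled infinite binary trees can be effectively translated into an equivalent nondeterministic parity tree automaton. Emptiness of these automata is decidable, in polynomial time if the number of priorities is fixed.

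\subsection{Allen's relations and the logic \HS}

Let $I=[x,y]$ and $J=[v,z]$. We call $J$ an \emph{$X$-successor} of $I$ under the following conditions.
\[
\begin{array}{ll@{\qquad}ll}
A\text{ (meets):}& y=v & L\text{ (before):}& y<v\\
B\text{ (started-by):}& x=v,\ z<y & E\text{ (finished-by):}& x<v,\ z=y\\
D\text{ (contains):}& x<v,\ z<y & O\text{ (overlaps):}& x<v<y<z
\end{array}
\]
Each relation $X$ has an inverse $\ov X$. The ten relations other than $L$ and $\ov L$ are called \emph{local}, since they relate intervals that intersect.

Formulas of \HS, in positive normal form, are given by
\[
\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\dia X\varphi\mid[X]\varphi .
\]
Over a trace $w$, the proposition $p$ holds at $I$ if $p\in w(x)$ for all $x\in I$ (\emph{homogeneity}), and $\neg p$ holds otherwise. The formula $\dia X\varphi$ (resp., $[X]\varphi$) holds at $I$ if $\varphi$ holds at some (resp., every) $X$-successor of $I$. A trace satisfies a formula if the formula holds at $[0,0]$.

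Negation of an \HS\ formula is defined by duality. The formula $[B]\bot$ defines the singletons, and $\rt(\varphi)=\dia A([B]\bot\wedge\varphi)$ evaluates $\varphi$ at the right endpoint. Every \LTL\ formula can be effectively translated into \HS~\cite{BMMPS19}.

\section{Ratio-Parametric Interval Temporal Logic}

\textbf{Syntax and semantics of \RHS.}
Let $P_U$ and $P_L$ be disjoint finite sets of \emph{upward} parameters $u$ and \emph{downward} parameters $\ell$. A valuation assigns a positive integer to each parameter. Let ${\prec}\in\{<,\le\}$ and ${\succ}\in\{>,\ge\}$. The logic \PHS~\cite{BP22} adds to \HS\ the modalities $\dia X_{\prec u}$, $\dia X_{\succ\ell}$, $[X]_{\prec\ell}$, and $[X]_{\succ u}$. They range over the $X$-successors whose length satisfies the subscript.

A \emph{ratio constraint} $\gamma$ is a non-empty conjunction of inequalities
\[
|J|\prec u\,|I|\qquad\text{and}\qquad |I|\prec u\,|J|\qquad(u\in P_U).
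\]
The logic \RHS\ adds to \PHS\ the modalities $\dia Y_\gamma$ and $[Y]_{\neg\gamma}$ for every local relation $Y$. At an interval $I$, and under a given valuation:
\begin{itemize}
\item $\dia Y_\gamma\varphi$ holds if $\varphi$ holds at some $Y$-successor $J$ such that $(I,J)$ satisfies $\gamma$;
\item $[Y]_{\neg\gamma}\varphi$ holds if $\varphi$ holds at every $Y$-successor $J$ such that $(I,J)$ violates $\gamma$.
\end{itemize}
Raising an upward parameter, or lowering a downward one, enlarges the range of existential modalities and shrinks that of universal ones. It therefore preserves truth. Let $V(\K,\varphi)$ be the set of valuations under which all traces of $\K$ satisfy $\varphi$. The \emph{model checking problem} asks whether $V(\K,\varphi)\ne\emptyset$.

For example, $\mathit{max}_p=p\wedge[\ov B]\neg p\wedge[\ov E]\neg p$ defines the maximal $p$-intervals. The formula
\[
[A][A]\bigl(\mathit{max}_{\mathit{req}}\to\dia A_{|J|\le u|I|}\,\rt(\mathit{grant})\bigr)
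\]
says that each request phase is followed by a grant within a time proportional to its length.

One cannot solve model checking by testing valuations one at a time.

\begin{proposition}\label{prop:exact}
For \RHS\ formulas with a single parameter $u$, it is undecidable whether the valuation $u=1$ belongs to $V(\K,\varphi)$.
\end{proposition}
\begin{proof}
By~\cite[Theorem 4.1]{BP22b}, model checking is undecidable for \HS\ extended with the existential modality over $A$-successors with $|J|\ge|I|$ and with its dual. For $u=1$, these modalities are $\dia A_{|I|\le u|J|}$ and $[A]_{\neg(|J|<u|I|)}$.
\end{proof}

\noindent\textbf{Arbitrary bounding functions.}
A \emph{gauge} is a non-decreasing function $f:\Nat_+\to\Nat_+$ with $f(s)\ge s$ for all $s$. We write $w\models_f\varphi$ if $w$ satisfies $\varphi$ when all downward parameters equal $1$ and the other constraints are read as follows:
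\[
\begin{array}{l@{\ \text{ as }\ }l@{\qquad}l@{\ \text{ as }\ }l}
|J|\prec u|I| & |J|\le f(|I|), & |I|\prec u|J| & |I|\le f(|J|),\\
|J|\prec u & |J|\le f(1), & |J|\succ u & |J|>f(1).
\end{array}
\]
We write $\K\models_f\varphi$ if this holds for all $w\in\Lang(\K)$.

\medskip\noindent\textbf{Separation formulas.}
We describe counterexamples in a smaller language. \emph{Separation formulas} are given by
\[
\psi::=\top\mid\bot\mid p\mid\neg p\mid\psi\vee\psi\mid\psi\wedge\psi\mid\dia Y\psi\mid[Y]\psi\mid\dia Y_\delta\psi\mid[Y]_{\neg\delta}\psi .
\]
Here $Y$ is one of $A,B,E,O$ and their inverses, and $\delta$ is $I\ll J$, or $J\ll I$, or the disjunction of the two. The symbol $\ll$ may be interpreted by any binary relation on intervals, and we write $(w,\ll)\models\psi$. Only pairs of intersecting intervals are relevant. Separation formulas are \emph{monotone}: enlarging $\ll$ preserves truth. For a gauge $f$, let $I\ll_f J$ mean $|J|>f(|I|)$.

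\begin{lemma}\label{lem:normal}
From an \RHS\ formula $\varphi$ one can compute a separation formula $\psi$ such that, for all traces $w$ and gauges $f$,
\[
w\not\models_{f\circ f}\varphi\quad\Longrightarrow\quad(w,\ll_f)\models\psi\quad\Longrightarrow\quad w\not\models_f\varphi .
\]
\end{lemma}
\begin{proof}
Downward parameters equal $1$, so their constraints can be expressed with $[B]\bot$ and $\dia B\top$. Under $f$, the formula $\mathit{short}=[B]_{\neg(|I|\le u|J|)}\bot$ defines the intervals of length at most $f(1)$. We can thus replace $\dia X_{\prec u}\theta$ by $\dia X(\mathit{short}\wedge\theta)$, and $[X]_{\succ u}\theta$ by $[X](\mathit{short}\vee\theta)$. Unconstrained modalities for $D$, $L$, and their inverses are removed using
\[
\dia D\theta\equiv\dia B\dia E\theta,\qquad \dia L\theta\equiv\dia A(\dia B\top\wedge\dia A\theta),
\]
the analogous equivalences for the inverses, and their duals. These steps do not change $\models_f$.

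Next, replace
\[
\dia D_\gamma\theta\ \text{ by }\ \dia B_\gamma\dia E_\gamma\theta,
\qquad
[D]_{\neg\gamma}\theta\ \text{ by }\ [B]_{\neg\gamma}[E]\theta\wedge[B][E]_{\neg\gamma}\theta,
\]
and do the same for $\ov D$ with $\ov B$ and $\ov E$. The length of the intermediate interval $H$ lies between $|I|$ and $|J|$. Hence, if $(I,J)$ satisfies $\gamma$ under $f$, so do $(I,H)$ and $(H,J)$. Conversely, if these two pairs satisfy $\gamma$ under $f$, then $(I,J)$ satisfies it under $f\circ f$. Since $f\le f\circ f$, an induction shows that the resulting formula $\varphi'$ satisfies
\[
w\models_f\varphi\ \Longrightarrow\ w\models_f\varphi'\ \Longrightarrow\ w\models_{f\circ f}\varphi .
\]
Let $\psi$ be the negation of $\varphi'$, pushed down to the literals.
\end{proof}

\section{A decision procedure for \RHS}

Fix a separation formula $\psi$. List its subformulas as $\theta_1,\ldots,\theta_n$, each after its own proper subformulas. Subsection~\ref{sec:scales} shows that $\psi$ needs only a sparse set of comparisons. Subsection~\ref{sec:trees} records these comparisons in a finitely labelled tree. Subsection~\ref{sec:mc} turns such trees back into counterexamples.

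\subsection{The scales that matter}\label{sec:scales}

Throughout this subsection we fix a trace $w$ and an even integer $\rho\ge16$. We let $I\ll J$ mean $|J|>\rho^3|I|$, and evaluate formulas in $(w,\ll)$ unless stated otherwise. The \emph{level} of $I$ is $\lev(I)=\lfloor\log_\rho|I|\rfloor$. A successor $J$ of $I$ is \emph{small} if $J\ll I$, \emph{large} if $I\ll J$, and \emph{medium} otherwise.

\medskip\noindent\textbf{Anchors.}
A point of $J$ has the \emph{role} left, right, or inner if it is the left endpoint, the right endpoint, or an inner point of $J$. An interval $J$ is a $Y$-successor of $I=[x,y]$ exactly when the \emph{anchor} has the role below in $J$ and the side condition holds.
\[
\begin{array}{l|cccccccc}
Y&A&\ov A&B&E&\ov B&\ov E&O&\ov O\\\hline
\text{anchor}&y&x&x&y&x&y&y&x\\
\text{role}&\text{left}&\text{right}&\text{left}&\text{right}&\text{left}&\text{right}&\text{inner}&\text{inner}\\
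\text{condition}&-&-&|J|<|I|&|J|<|I|&|J|>|I|&|J|>|I|&x\notin J&y\notin J
\end{array}
\]
We use two consequences of the table.
\begin{itemize}
\item[(F1)] Suppose that the anchor has the required role in $J$. For $Y\notin\{\ov B,\ov E\}$, the interval $J$ is a $Y$-successor whenever $|J|<|I|$. For $Y\in\{A,\ov A,\ov B,\ov E\}$, it is one whenever $|J|>|I|$.
\item[(F2)] A $Y$-successor $J$ longer than $I$ has an endpoint $e\in I$ such that $J$ remains a $Y$-successor when it is extended arbitrarily at its other end.
\end{itemize}

\noindent\textbf{Colors.}
For $0\le k\le n$, the \emph{color} $\chi_k(x,j)$ of position $x$ at level $j$ consists of the letter $w(x)$ and a set of triples $(\eta,\sigma,\sim)$. Here $\eta$ is $\theta_l$ or $\neg\theta_l$ for some $1\le l\le k$, $\sigma$ is a role, and ${\sim}\in\{\le,=,\ge\}$. The triple is present if some interval $J$ satisfies $\eta$, has $\lev(J)\sim j$, and contains $x$ with role $\sigma$. Each $\chi_k$ takes at most $\kappa=2^{|\AP|+18n}$ values.

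Let $r_k=8\cdot4^{n-k}$, so that $r_{k-1}=4r_k$. A \emph{cell} is a pair $(c,i)\in\Nat^2$ with $c\ge\rho^{i+r_0}$. It has the nested \emph{windows}
\[
W_k(c,i)=[\,c-\rho^{i+r_k},\ c+\rho^{i+r_k}\,]\qquad(0\le k\le n).
\]
A cell with $i\ge3r_0$ is
\begin{itemize}
\item \emph{$k$-dense} if every value that $\chi_k(\cdot,i)$ takes on $W_k(c,i)$ is taken in every subinterval of $W_k(c,i)$ of length $\rho^{i-r_k}$;
\item \emph{$k$-steady} if $\chi_k(x,j)=\chi_k(x,i)$ whenever $x\in W_k(c,i)$ and $|j-i|\le3r_k$.
\end{itemize}
The next lemma says that colors which are spread evenly make neighbouring scales indistinguishable.

\begin{lemma}\label{lem:steady}
Let $(c,i)$ be a cell with $i\ge3r_0$, and let $0\le k\le n$. If the cell is $l$-dense for all $l<k$, then it is $k$-steady.
\end{lemma}
\begin{proof}
Write $W_k$ for $W_k(c,i)$. We use induction on $k$, and for $k\ge1$ we also prove:
\begin{itemize}
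\item[$(*)_k$] On intervals $I\subseteq W_{k-1}$ with $|\lev(I)-i|<r_{k-1}$, the truth of $\theta_k$ is determined by the values of $\chi_{k-1}(\cdot,i)$ at the left and right endpoints.
\end{itemize}
The case $k=0$ holds because $\chi_0$ does not depend on the level. Let $k\ge1$. The cell is $(k-1)$-dense by assumption and $(k-1)$-steady by induction. In the rest of the proof, ``color'' means a value of $\chi_{k-1}(\cdot,i)$.

\emph{Proof of $(*)_k$.} Let $I$ be as stated and put $j=\lev(I)$. By density, every color on $W_{k-1}$ occurs at an inner point of $I$. So the truth of a constant or a literal does not depend on $I$. Conjunctions and disjunctions are covered by $(*)_l$ for $l<k$, which concerns more intervals and coarser colors.

Suppose that $\theta_k$ applies a modality for $Y$ to $\theta_l$. It is a Boolean combination of statements of the form ``$I$ has a small (medium, large) $Y$-successor satisfying $\eta$'', with $\eta\in\{\theta_l,\neg\theta_l\}$. Let $a$ be the anchor and $\sigma$ its role. By steadiness, $\chi_{k-1}(x,j')$ is the color of $x$ whenever $x\in I$ and $|j'-j|\le4$.
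\begin{itemize}
\item \emph{Small successors.} There are none for $\ov B$ and $\ov E$. For the other relations, the statement holds iff the color of $a$ contains $(\eta,\sigma,\le)$. Necessity is clear. Conversely, the triple gives a witness of level at most $j-4$. This witness is small, and it is a successor by (F1).
\item \emph{Medium successors.} The statement holds iff the color of $a$ contains $(\eta,\sigma,=)$. Indeed, the level of a medium successor differs from $j$ by at most $3$. Conversely, the triple gives witnesses of levels $j-1$ and $j+1$. By (F1) one of them is a successor, and it is medium.
\item \emph{Large successors.} There are none for $B$ and $E$. For $A,\ov A,\ov B,\ov E$, the statement holds iff the color of $a$ contains $(\eta,\sigma,\ge)$, as we see by taking a witness of level at least $j+4$. For $O$, it holds for the same reason iff the color of some inner point of $I$ contains $(\eta,\text{left},\ge)$. This condition does not depend on $I$. The case of $\ov O$ is symmetric.
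\end{itemize}
This proves $(*)_k$.

\emph{Proof of $k$-steadiness.} Only the triples with $\eta\in\{\theta_k,\neg\theta_k\}$ need attention. Let $x\in W_k$ and $j,j'\in[i-3r_k,i+3r_k]$. Suppose that $J$ satisfies $\eta$, has level $j$, and contains $x$ with role $\sigma$. Since $j\ge1$, it is not a singleton. All points within distance $\rho^{i+3r_k+1}$ of $x$ lie in $W_{k-1}$, so $J\subseteq W_{k-1}$.

By density, we can replace each endpoint of $J$ other than $x$ by a point of the same color, on the same side of $x$, whose distance from $x$ lies in $[\rho^{j'},2\rho^{j'})$. The resulting interval $J'\subseteq W_{k-1}$ has level $j'$ and contains $x$ with role $\sigma$. By $(*)_k$, it satisfies $\eta$.

Thus $(\eta,\sigma,=)$ is present at $x$ either at all levels of $[i-3r_k,i+3r_k]$ or at none. In both cases, the presence of $(\eta,\sigma,\le)$ and of $(\eta,\sigma,\ge)$ is constant on this range as well.
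\end{proof}

A pair $(a,j)\in\Nat^2$ is \emph{quiet} if
\[
j\ge1,\qquad a\ge\rho^j,\qquad \chi_n(a,j-1)=\chi_n(a,j)=\chi_n(a,j+1).
\]
Otherwise it is \emph{busy}. A level $\lambda$ is \emph{marked at} a position $c$ if there is a busy pair $(a,j)$ with $|a-c|\le\rho^{\lambda+1}$ and $|j-\lambda|\le2$. Put
\[
m=4r_0+\kappa^{n+1}(3r_0+1).
\]
This number depends on neither $w$ nor $\rho$. We now show that positions with at most $m$ marked levels can be found everywhere and at every scale.

\begin{lemma}\label{lem:cut}
For all $h\ge1$ and $q\ge0$, there is a position $t_h(q)\in[q+\rho^h,q+2\rho^h)$ at which at most $m$ of the levels $0,\ldots,h-1$ are marked.
\end{lemma}
\begin{proof}
We may assume $h>4r_0$. Start from the cell $(q+3\rho^h/2,\ h-r_0-1)$. While the current cell $(c,i)$ has $i\ge3r_0$, make one of two moves.
\begin{itemize}
\item \emph{Slide.} If the cell is $k$-dense for all $k$, move to $(c,i-1)$.
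\item \emph{Jump.} Otherwise, take the least $k$ for which it is not $k$-dense. Choose an interval $U\subseteq W_k(c,i)$ of length $\rho^{i-r_k}$ that misses one of the values of $\chi_k(\cdot,i)$ on $W_k(c,i)$. Move to $(c',i')$, where $c'$ is a middle point of $U$ and $i'=i-2r_k-1$.
\end{itemize}
A jump from level $i$ changes the position by at most $\rho^{i+r_0}$. Levels strictly decrease, so
\begin{equation}\label{eq:drift}
\text{the jumps from levels at most $i$ change the position by at most $2\rho^{i+r_0}$ in total.}
\end{equation}
In particular, the total displacement is at most $2\rho^{h-1}$. All positions visited thus lie in $[q+\rho^h,q+2\rho^h)$, and all pairs visited are cells. Let $t_h(q)$ be the final position.

To count the jumps, let $\nu_k$ be the number of values of $\chi_k(\cdot,i)$ on $W_k(c,i)$ for the current cell. Before a slide, the cell is $k$-steady for all $k$ by Lemma~\ref{lem:steady}. The windows shrink, so no $\nu_k$ increases. Before a jump with index $k$, the cell is $l$-steady for all $l\le k$, and $i-i'\le3r_l$ for these $l$. Moreover,
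\[
W_k(c',i')\subseteq U,\qquad W_l(c',i')\subseteq W_l(c,i)\quad(l<k).
\]
The first inclusion holds because the new radius is $\rho^{i-r_k-1}$. The second holds because both $|c'-c|$ and the new radius are at most $\rho^{i+r_l-1}$. So $\nu_k$ decreases, and no $\nu_l$ with $l<k$ increases. In the lexicographic order, $(\nu_0,\ldots,\nu_n)$ therefore never increases, and it decreases at each jump. There are at most $\kappa^{n+1}$ jumps.

Now let $3r_0\le\lambda\le h-r_0-1$, and suppose that no jump starts at a level in $[\lambda-r_0,\lambda+2r_0]$. This excludes at most $m$ levels below $h$. No jump passes over $\lambda$, so we visit a cell $(c,\lambda)$ and slide from it. This cell is $n$-steady, and $|t_h(q)-c|\le\rho^\lambda$ by~\eqref{eq:drift}. Let $|a-t_h(q)|\le\rho^{\lambda+1}$ and $|j-\lambda|\le2$. Then $a\in W_n(c,\lambda)$, $j\ge1$, and $a\ge\rho^{\lambda+r_0}-2\rho^{\lambda+1}\ge\rho^j$. Hence $(a,j)$ is quiet, and $\lambda$ is not marked at $t_h(q)$.
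\end{proof}

Comparisons that span only quiet pairs can be discarded. Write $I\ll^\circ J$ if $I\ll J$ and there is a busy pair $(a,j)$ with $a\in I\cap J$ and $\lev(I)\le j\le\lev(J)$.

\begin{lemma}\label{lem:sparse}
If $(w,\ll)\models\psi$, then $(w,\ll^\circ)\models\psi$.
\end{lemma}
\begin{proof}
We show by induction that a subformula which holds at an interval $I$ under $\ll$ also holds there under $\ll^\circ$. Only constrained modalities need an argument. Let $a$ be the anchor of $I$ for the relation $Y$, and let $\sigma$ be its role.

Suppose that $\dia Y_\delta\theta$ has a small witness, and take a shortest one, $J$. If $(a,\lev(J))$ were quiet, $(\theta,\sigma,=)$ would be present at $a$ at level $\lev(J)-1$. By (F1), this would give a shorter small witness. So the pair is busy, and $J\ll^\circ I$.

Suppose instead that it has a large witness $J$, and let $e$ be the endpoint given by (F2). While $(e,\lev(J))$ is quiet, we can replace $J$ by an interval of the next level that satisfies $\theta$ and in which $e$ has the same role. By (F2), this is again a large witness. The process stops, since $(e,j)$ is busy when $\rho^j>e$. At that point $I\ll^\circ J$. In both cases, we apply the induction hypothesis to $\theta$ at $J$.

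Finally, suppose that $[Y]_{\neg\delta}\theta$ holds at $I$, and let $J$ be a $Y$-successor. If $J$ satisfies $\theta$, the induction hypothesis applies. Otherwise $(I,J)$ satisfies a disjunct of $\delta$ under $\ll$. Assume that $(a,j)$ is quiet for all $j$ between $\lev(I)$ and $\lev(J)$, inclusive. The triple $(\neg\theta,\sigma,=)$ is present at $a$ at level $\lev(J)$, and hence at both levels $\lev(I)\pm1$. By (F1), some medium successor falsifies $\theta$. This is impossible, because medium successors violate $\delta$. So one of these pairs is busy, and the same disjunct holds under $\ll^\circ$.
\end{proof}

\subsection{Clock trees}\label{sec:trees}

Consider a family of intervals, called \emph{blocks}, with three properties: any two blocks are nested or disjoint, every singleton is a block, and infinitely many blocks start at $0$. Each block has a \emph{parent}, the least block that properly contains it. Each non-singleton block is partitioned into at least two \emph{children}, ordered from left to right.

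A \emph{clock tree} $T$ is such a family with a label in $\{0,\ldots,m\}$ on each block, subject to the following condition.
\begin{itemize}
\item[(L)] Let $g\subsetneq g'$ be two first children with the same left endpoint, or two last children with the same right endpoint. If both labels are non-zero, then $g$ has the smaller label.
\end{itemize}
The tree is \emph{$d$-wide} if every non-singleton block has at least $d$ children.

Let $g$ and $g'$ be non-singleton blocks such that $g'$ starts immediately after $g$ ends. They are \emph{linked} to each other if they are siblings, or if $g$ is a last child, $g'$ is a first child, and they have the same non-zero label. A link is meant to guarantee that each of the two blocks is much longer than the children of the other. For intersecting intervals, we define
\[
I\ll_T J\iff
\begin{array}{l}
I\text{ is covered by at most two blocks, and the parent}\\
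\text{of each of them is linked to a block contained in }I\cup J.
\end{array}
\]
This definition makes no comparison of lengths.

\begin{lemma}\label{lem:complete}
Let $\rho\ge16$ be even and let $f(s)=\rho^3s$. If $(w,\ll_f)\models\psi$, then $(w,\ll_T)\models\psi$ for some $\rho/4$-wide clock tree $T$.
\end{lemma}
\begin{proof}
We use the notation of Subsection~\ref{sec:scales}. We build blocks of each \emph{height} $h\ge0$, with lengths in $[\rho^h,4\rho^h]$. The blocks of height $0$ are the singletons. For $h\ge1$, a block of height $h+1$ is split as follows. Start at its left endpoint $q$. While more than $4\rho^h$ positions remain, cut off $[q,t_h(q)-1]$ and continue from $t_h(q)$. The remainder is the last child. All pieces have lengths in $[\rho^h,4\rho^h]$.

Apply this recursively to $[0,t_h(0)-1]$, taken as a block of height $h$, for each $h\ge1$. These constructions are consistent, since each of these intervals is the first child of the next. Every non-singleton block has at least $\rho/4$ children.

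Let $c>0$, and let $h$ be the greatest height of a block that starts at $c$. The blocks of height $h$ ending at $c-1$ and starting at $c$ are siblings. For each $\lambda<h$, the two such blocks of height $\lambda$ are a last child and a first child. If $h\ge1$, then $c=t_h(q)$ for some $q$, so at most $m$ levels below $h$ are marked at $c$. If $\lambda$ is the $s$-th smallest of them, label both blocks of height $\lambda$ with $s$. Do this for every $c$, and label all other blocks with $0$. No block is both a first and a last child, so the labels are well defined, and (L) holds. By construction, two adjacent blocks of height $\lambda\ge1$ are linked whenever $\lambda$ is marked at the left endpoint of the second.

By Lemma~\ref{lem:sparse} and monotonicity, it remains to show that $I\ll^\circ J$ implies $I\ll_T J$. Let $(a,j)$ be a busy pair witnessing $I\ll^\circ J$. Since $\lev(J)\ge\lev(I)+3$, there is a $\lambda$ with
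\[
\lev(I)+2\le\lambda\le\lev(J)-1\qquad\text{and}\qquad|\lambda-j|\le2 .
\]
Blocks of height $\lambda-1$ are longer than $I$, so $I$ meets at most two of them. Let $g$ be the parent of one of these. The interval $I\cup J$ meets $g$ and has length at least $\rho^{\lambda+1}>12\rho^\lambda$. It therefore contains a block $g'$ of height $\lambda$ adjacent to $g$. The left endpoint $c$ of the later of $g$ and $g'$ satisfies $|c-a|\le|I|+4\rho^\lambda\le\rho^{\lambda+1}$. So $\lambda$ is marked at $c$, and $g$ is linked to $g'$.
\end{proof}

\noindent\textbf{An automaton for clock trees.}
We encode a pair $(w,T)$ as a binary tree whose nodes are the blocks. Let $G_0\subset G_1\subset\cdots$ be the blocks that start at $0$. The root is $G_0$. The right successor of $G_h$ is $G_{h+1}$, and for $h\ge1$ its left successor is its second child. For any other block, the left successor is its first child and the right successor is its next sibling, when these exist. Each node carries its label, and each singleton also carries its letter of $w$. Missing subtrees are filled with a padding symbol.

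The parent relation, the order of positions, and membership of a position in a block are \MSO-definable in this encoding. Hence so are the set of valid encodings, the links, and $\ll_T$ as a relation between four endpoints. The semantics of $\psi$ is first-order in the order, the letters, and $\ll_T$. We can therefore compute a parity tree automaton $\Au_\psi$ that accepts exactly the encodings of the pairs with $(w,\ll_T)\models\psi$. Let $Q$ be its set of states. The automaton depends on neither $\rho$ nor $\K$.

\subsection{Solving model checking}\label{sec:mc}

Let $\K$ have state set $S$, and put $d=|Q||S|+2$. A \emph{certificate} is a pair $(w,T)$ such that $w\in\Lang(\K)$, $T$ is a $d$-wide clock tree, and $(w,\ll_T)\models\psi$. Linked blocks of a certificate may have unrelated lengths. The next lemma shows that pumping can nevertheless enforce all the comparisons at once.

\begin{lemma}\label{lem:sound}
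If a certificate exists, then for every gauge $f$ there is a trace $w'\in\Lang(\K)$ with $(w',\ll_f)\models\psi$.
\end{lemma}
\begin{proof}
Fix a certificate $(w,T)$, a path of $\K$ with trace $w$, and an accepting run of $\Au_\psi$.

\emph{Pumping.} Let $g$ be a non-singleton block with children $b_1,\ldots,b_k$. Since $k-1>|Q||S|$, there are $2\le i<j\le k$ such that the run has the same state at $b_i$ and $b_j$, and the path has the same state at their left endpoints. Given numbers $N(g)\ge1$, expand all blocks from the bottom up, giving $g$ the expanded children
\[
b_1\cdots b_{i-1}\,(b_i\cdots b_{j-1})^{N(g)}\,b_j\cdots b_k .
\]
The expansion of $G_h$ is the first child of the expansion of $G_{h+1}$. In the limit we obtain a pair $(w',T')$. Each block of $T'$ is a \emph{copy} of a block of $T$, and inherits its label. A copy is a first (last) child iff its original is, so (L) is preserved.

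The equalities of states let us copy both the path and the run. The copied run is accepting, because each infinite branch either follows the blocks starting at $0$ or ends in a copied padding subtree. Thus $w'\in\Lang(\K)$ and $(w',\ll_{T'})\models\psi$. All copies of a block $g$ have the same length $\|g\|$, which depends only on the values of $N$ at the blocks contained in $g$. For non-singleton $g$ we have $\|g\|\ge N(g)$.

\emph{Dependencies.} The \emph{owner} of a last child is its least ancestor that ends later. The owner of a first child that does not start at $0$ is its least ancestor that starts earlier. Other blocks have no owner. The owner of a copy is a copy of the owner of its original.

For blocks of $T$, write $g\approx g'$ if they have the same parent, or if they have the same owner and the same non-zero label. Linked blocks that are not siblings have the same owner, namely their least common ancestor. So, whatever $N$ is, linked blocks of $T'$ are copies of blocks related by $\approx$. Write $g'\to b$ if $b\subsetneq g$ for some $g\approx g'$. Each block has finitely many $\to$-successors, since they lie inside its parent or its owner.

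We claim that there is no infinite chain $b_0\to b_1\to\cdots$. Suppose there is one, and choose $g_s\approx b_s$ with $b_{s+1}\subsetneq g_s$. Call $s$ \emph{flat} if $g_s$ and $b_s$ have the same parent, and \emph{deep} otherwise. If $s+1$ is flat, then $g_{s+1}\subsetneq g_s$. Blocks are finite, so infinitely many indices are deep.

Let $s<s'$ be consecutive deep indices. Then $b_{s'}\subsetneq g_s$. Let $o$ be the common owner of $b_s$ and $g_s$, and let $o'$ be the owner of $b_{s'}$. Assume that $g_s$ is a last child; the other case is symmetric. If $o'\subseteq g_s$, then $o'\subsetneq o$. Otherwise there are two possibilities.
\begin{itemize}
\item The block $b_{s'}$ is a last child that ends where $g_s$ ends. Then $o'=o$. By (L), its label is smaller than that of $g_s$, which is the label of $b_s$.
\item The block $b_{s'}$ is a first child that starts where $g_s$ starts. Since $g_s$ is not a first child, $o'$ is the parent of $g_s$. This parent ends where $g_s$ ends, so $o'\subsetneq o$.
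\end{itemize}
The pair (length of the owner of $b_s$, label of $b_s$) thus decreases lexicographically along the deep indices. This contradiction proves the claim.

\emph{Choice of $N$.} By well-founded recursion on $\to$, choose $N(g')$ for each non-singleton $g'$ so that
\[
N(g')>2\|b\|+f(2\|b\|)\qquad\text{whenever }g'\to b .
\]
This is possible because there are finitely many such $b$, and every block contained in such a $b$ is also a $\to$-successor of $g'$.

Let $I\ll_{T'}J$, and let $b$ be a longest one among the at most two blocks covering $I$. Then $|I|\le2|b|$. The parent of $b$ is linked to a block inside $I\cup J$. By the choice of $N$,
\[
|I|+|J|\ \ge\ |I\cup J|\ >\ 2|b|+f(2|b|)\ \ge\ |I|+f(|I|).
\]
Hence $I\ll_f J$. Monotonicity gives $(w',\ll_f)\models\psi$.
\end{proof}

\begin{theorem}\label{thm:main}
Model checking against \RHS\ is decidable, and for each fixed formula it is decidable in time polynomial in the Kripke structure. Moreover, from an \RHS\ formula $\varphi$ one can compute a number $C$ such that the following are equivalent for every Kripke structure $\K$ with state set $S$:
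\begin{enumerate}
\item $V(\K,\varphi)\ne\emptyset$;
\item $\K\models_f\varphi$ for some gauge $f$;
\item $V(\K,\varphi)$ contains the valuation that maps each upward parameter to $C|S|^6$ and each downward parameter to $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\psi$ from Lemma~\ref{lem:normal} and put $C=(16|Q|)^6+1$. We show that each condition is equivalent to the absence of a certificate.

Clearly (3) implies (1). By monotonicity, (1) implies (2) with $f(s)=ks$, where $k\ge1$ bounds the values of some valuation in $V(\K,\varphi)$. By Lemmas~\ref{lem:sound} and~\ref{lem:normal}, a certificate yields $\K\not\models_f\varphi$ for every gauge $f$. So (2) implies that there is no certificate.

Suppose that there is no certificate. Let $\rho=4d+4$, so that $16\le\rho\le16|Q||S|$, and let $f(s)=\rho^3s$. By Lemma~\ref{lem:complete}, no $w\in\Lang(\K)$ satisfies $(w,\ll_f)\models\psi$. Lemma~\ref{lem:normal} gives $\K\models_{f\circ f}\varphi$. Since $f(f(s))=\rho^6s$ and $\rho^6<C|S|^6$, condition (3) follows, for strict and non-strict constraints alike.

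To decide whether a certificate exists, we add two checks to $\Au_\psi$. The first counts the children of each block up to $d$. The second guesses a path of $\K$. At a block that does not start at $0$, it stores the state of the path at the left endpoint and the state just after the end of the parent. It guesses the state just after the block, and passes the two resulting pairs to the first child and the next sibling. If there is no next sibling, the guess must equal the second stored state. At $G_h$ it stores the state just after $G_{h-1}$, or $s_0$ if $h=0$, and guesses the state just after $G_h$. Letters and transitions are verified at the singletons.

The resulting automaton has size polynomial in $\Au_\psi$ and $\K$, and has the same priorities as $\Au_\psi$. It is non-empty iff a certificate exists.
\end{proof}

Together with Proposition~\ref{prop:exact}, the theorem shows that no algorithm computes the least element of $V(\K,\varphi)$ for all one-parameter formulas for which this set is non-empty.

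\section{Lower bounds}

In this section we describe counterexamples by a formula $\psi$ in the notation of separation formulas, reading $I\ll J$ as $|J|>u|I|$. The negation $\varphi$ of $\psi$ has ratio constraints with the single upward parameter $u$. We have $V(\K,\varphi)=\emptyset$ iff for every value of $u$ some trace of $\K$ satisfies $\psi$.

We first show that ratio constraints can match brackets. So, unless $\textsc{P}=\textsc{NLogspace}$, the tree automata above cannot be replaced by a path search in a product of $\K$ with a fixed word automaton, as is done for \PHS.

\begin{theorem}\label{thm:P}
There is a fixed \RHS\ formula with one parameter, and with constraints only on $A$ and $\ov A$, whose model checking problem is \textsc{P}-complete.
\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{thm:main}. For hardness, take a directed graph with a source and a target, whose edges are labelled by opening brackets $o_1,o_2$ and closing brackets $c_1,c_2$. It is \textsc{P}-complete to decide whether some path from the source to the target has a well-nested label~\cite{GHR95}.

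Let $\K$ have a state labelled $\#$ for each vertex, and a state labelled by its bracket for each edge. Connect these states as in the graph, start at the source, and add a sink labelled $\$$ after the target. Give every state a self-loop. The traces containing $\$$ are those of the form $\#^+b_1^+\#^+\cdots b_k^+\#^+\$^\omega$, where $b_1\cdots b_k$ labels a path from the source to the target.

A \emph{run} is a maximal interval labelled by one bracket. A \emph{span} is an interval from the last position of an opening run to the first position of a later closing run. Spans are definable in \HS. Put
\begin{align*}
\mathit{yes}&=\textstyle\bigvee_{t=1,2}\bigl(\dia{\ov A}_{I\ll J}\,o_t\wedge\dia A_{I\ll J}\,c_t\bigr),\\
\mathit{no}&=[\ov A]_{\neg(J\ll I)}(\neg o_1\wedge\neg o_2)\ \vee\ [A]_{\neg(J\ll I)}(\neg c_1\wedge\neg c_2).
\end{align*}
A span $I$ satisfies $\mathit{yes}$ iff its two runs have the same bracket type and both are longer than $u|I|$. It satisfies $\mathit{no}$ iff one of them is shorter than $|I|/u$. No span satisfies both. Let $\psi$ state the following, which uses $\mathit{yes}$ and $\mathit{no}$ only positively:
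\begin{itemize}
\item $\$$ occurs;
\item every opening run starts, and every closing run ends, some span satisfying $\mathit{yes}$;
\item every span satisfies $\mathit{no}$, or else all spans that are proper prefixes or suffixes of it satisfy $\mathit{no}$.
\end{itemize}

In a model of $\psi$, the spans satisfying $\mathit{yes}$ define a type-preserving bijection from opening runs to later closing runs. Suppose that two matched pairs cross, in the order $o,o',c,c'$. Let $I$ be the span of $(o,c)$ and $I'$ that of $(o',c')$. Then $|I|<|c|\le|I'|<|o'|\le|I|$, which is impossible. So $b_1\cdots b_k$ is well nested.

Conversely, fix a well-nested label and a value of $u$. Working from the inside out, encode each matched pair as $\#^M o_t^s\,z\,c_t^s\,\#^M$. Here $z$ encodes the enclosed word, or is $\#$ if that word is empty, and we choose $s>u(|z|+2)$ and $M>us$. The span of a matched pair satisfies $\mathit{yes}$. Any other span contains one of the factors $\#^M$ chosen for one of its two runs, so it satisfies $\mathit{no}$. Appending $\#\$^\omega$ gives a trace of $\K$ that satisfies $\psi$.

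Hence $V(\K,\varphi)=\emptyset$ iff the required path exists, and \textsc{P} is closed under complement.
\end{proof}

We now show that the restriction to local relations cannot be dropped.

\begin{theorem}\label{thm:undec}
If ratio constraints are also allowed on $\ov L$, model checking is undecidable. This holds with one upward parameter and no constraints on other relations.
\end{theorem}
\begin{proof}
It is undecidable whether a finite set $\Theta$ of Wang tiles can tile some torus~\cite{GK72}. A \emph{row} is a non-empty word over $\Theta$ whose tiles match horizontally when it is read cyclically. For $\tau,\tau'\in\Theta\cup\{\$\}$, say that $\tau$ \emph{fits on} $\tau'$ if both are $\$$, or if both are tiles and $\tau$ can be placed above $\tau'$.

We use the propositions $\mathit{ptr}$ and $(\tau,e)$, for $\tau\in\Theta\cup\{\$\}$ and $e\in\{0,1\}$. The first conjunct of $\psi$ says that the trace is an infinite sequence of finite \emph{segments} with the following properties. All positions of segment $j$ carry $(\tau_j,j\bmod2)$ and no other pair. In each segment, $\mathit{ptr}$ holds exactly on a non-empty proper prefix, called its \emph{pointer}. Finally, $\tau_0\tau_1\cdots$ belongs to $(\$^+R)^\omega$, where $R$ is the set of rows. All this is expressible in \LTL, and hence in \HS. It determines the first letter, and we let $\K$ generate all traces with that first letter.

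The second conjunct uses $\dia A[L]$ to require the following at all but finitely many pointers. If the pointer carries $(\tau,e)$, then it satisfies
\begin{itemize}
\item[(a)] $\dia{\ov L}_{I\ll J}\top$;
\item[(b)] $[\ov L]_{\neg(J\ll I)}\neg\mathit{ptr}$;
\item[(c)] $[\ov L]_{\neg(I\ll J\,\vee\,J\ll I)}\bigl([\ov E]\bot\to\bigvee_{\tau'}\rt((\tau',e))\bigr)$, where $\tau'$ ranges over the symbols on which $\tau$ fits.
\end{itemize}
Note that $[\ov E]\bot$ defines the intervals that start at $0$.

Suppose that $\psi$ has a model for $u=1$, and let $\ell_j$ be the length of pointer $j$. Consider only large $j$. By (a), the interval $[0,\ell_j-1]$ ends before segment $j$, say in segment $g(j)<j$. By (c), $g(j)\equiv j\pmod2$ and $\tau_j$ fits on $\tau_{g(j)}$. By (b), the lengths $\ell_j$ increase, so $g$ is non-decreasing. By parity it is strictly increasing. Thus $j-g(j)$ is positive and non-increasing, and it eventually has a constant value $s$. Take a sufficiently late row, delimited by $\$$ on both sides. Its shifts by $s,2s,\ldots$ are rows of the same width, each fitting on the previous one. Two of them coincide, and we obtain a tiled torus.

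Conversely, suppose that $\Theta$ tiles a torus. List its rows periodically, each preceded by one or two symbols $\$$, so that a row and its separator together have a fixed even length $s\ge2$. Given $u$, let $\beta=u+1$. Let segment $j$ be $[\beta^{2j}-1,\ \beta^{2j+2}-2]$. Set $\ell_j=1$ for $j<s$, and $\ell_j=\beta^{2(j-s)+1}$ for $j\ge s$.

Let $j\ge s$. Condition (a) holds because $u\ell_j<\beta^{2j}-1$. Condition (b) holds because earlier pointers have length at most $\ell_j/\beta$. An interval that starts at $0$ and has length in $[\ell_j/u,u\ell_j]$ ends in segment $j-s$, which gives (c). So $\psi$ has a model for every $u$.

Therefore $V(\K,\varphi)=\emptyset$ iff $\Theta$ tiles a torus.
\end{proof}

\section{Conclusion}

Over the traces of a finite Kripke structure, upward-monotone comparisons between the durations of intersecting intervals can be model checked when the factor is a parameter, although a given factor cannot in general be tested. Whenever some bounding function works, a linear one does. Decidability is lost if such comparisons are allowed on all Allen relations.

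Three questions remain open. The first is whether satisfiability of \RHS\ is decidable. Our pumping makes ratios large, whereas a model must keep them bounded. The second is whether model checking is elementary in the formula. The third concerns $L$ and $\ov L$. The proof of Theorem~\ref{thm:undec} uses a conjunction of two inequalities in (c), and we do not know what happens when these relations carry only single inequalities.

\end{document}
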